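# On the exponential cost of total positivity in progressive and iterative least square fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive and iterative approximation method with memory (MLSPIA) converges for every normalized totally positive (NTP) basis, at a rate governed by the condition number of the collocation matrix. We prove that no NTP basis is both highly accurate and well conditioned. If its span contains the polynomials of degree $p$, then its uniform condition number is at least $e^{p/C-1}$, where $C$ is an absolute constant that we do not compute. The number of basis functions is arbitrary, and no smoothness or local support is assumed. The same bound holds eventually along every sequence of NTP bases of approximation order $p$. For all data giving a collocation matrix of full column rank, and for all weights, the rate of the MLSPIA method is therefore no better than $1-O(e^{-cp})$, with an absolute $c>0$. For closed curves built from the translates of one compactly supported function, with an even number of control points and dense uniform data, we find the sharp bound, which the cardinal B-spline attains. The obstruction disappears if total positivity is weakened to nonnegativity.

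## 1. Introduction

Least square fitting by a parametric curve or surface starts with the choice of a basis. In Computer Aided Geometric Design the basis is usually normalized and totally positive, so that the curve imitates the shape of its control polygon. Its span should contain the polynomials of some degree $p$, so that smooth data are fitted accurately. If the control points are computed iteratively, the basis should also be well conditioned.

Let $\sigma_1$ and $\sigma_n>0$ be the extreme singular values of the collocation matrix. The best rate of the LSPIA method of Deng and Lin [1] is $(\sigma_1^2-\sigma_n^2)/(\sigma_1^2+\sigma_n^2)$. By adding memory, Huang and Wang [2] obtained the rate $(\sigma_1-\sigma_n)/(\sigma_1+\sigma_n)$ for an arbitrary NTP basis.

For Bernstein polynomials and uniform B-splines on dense data, both rates approach $1$ exponentially fast as the degree grows. The generality of [2] raises the question of whether another NTP basis could avoid this. We show that none can.

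The results are as follows.

- Every NTP basis whose span contains the polynomials of degree $p$ has a condition number exponential in $p$. More generally, NTP bases with condition numbers at most $\kappa$ have approximation order at most $C(1+\log\kappa)$ (Theorem 1).
- For collocation matrices of full column rank, the LSPIA method, the MLSPIA method and all methods with constant scalar weights and a fixed length of memory slow down exponentially in $p$ (Theorems 8 and 10).
- Among uniform NTP bases for closed curves, with an even number of control points and dense uniform data, the cardinal B-spline is exactly optimal (Theorem 11).
- For every $p$ there are normalized nonnegative bases that reproduce the polynomials of degree $p$ and have condition numbers arbitrarily close to $1$ (Theorem 12).

The main tool is a structure result (Lemma 7). Away from the diagonal, the matrix of Lagrange functions of an NTP basis at suitable nodes is exponentially close to a matrix of rank $O(1+\log\kappa)$. The rate of decay does not depend on $\kappa$.

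Section 2 fixes the notation and reviews earlier work. Section 3 proves the main theorem. Sections 4 and 5 apply it to curves and surfaces, and Section 6 treats the two special families.

## 2. Related work

A matrix is totally positive (TP) if all its minors are nonnegative, and strictly TP if they are positive. Linearly independent functions $B_1,\dots,B_n$ on $[0,1]$ form an NTP basis if they sum to $1$ and every collocation matrix
$$B=(B_i(t_j))_{m\times n},\qquad 0\le t_1<\dots<t_m\le1,$$
is TP. We write $U$ for their span and $\Pi_p$ for the polynomials of degree at most $p$. Norms and distances of functions are uniform ones on $[0,1]$. The condition number of the basis is
$$\kappa=\sup_{c\ne0}\frac{\|c\|_\infty}{\|\sum_i c_iB_i\|}\ \ge 1 .$$

Progressive and iterative approximation with general NTP bases goes back to Lin, Bao and Wang [3]. For data $Q$ and control points $P^k$, we consider the methods
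$$P^{k+1}=\sum_{j=0}^{q-1}\Big(\alpha_jP^{k-j}+\beta_jB^T(Q-BP^{k-j})\Big),\qquad \sum_j\alpha_j=1, \tag{1}$$
with real weights. The LSPIA method is the case $q=1$. The MLSPIA method with weights $\omega,\gamma,\upsilon$ is the case
$$q=2,\qquad (\alpha_0,\alpha_1)=(2-\omega,\ \omega-1),\qquad(\beta_0,\beta_1)=(\gamma\upsilon,\ (\omega-\gamma)\upsilon).$$
Least square iterations with generalized B-splines are studied in [4].

Within a fixed space, the choice of basis is well understood. Carnicer and Peña [5] showed that a space with an NTP basis has an optimal one, its normalized B-basis. Delgado and Peña proved that this basis gives the fastest interpolatory iteration [6] and has optimal conditioning properties [7]. These results do not compare different spaces.

For B-splines of degree $p$ with arbitrary knots, Scherer and Shadrin [8] proved $\kappa\le(p+1)2^{p+1}$, and Zhong [9] improved the polynomial factor. Exponential lower bounds are known for particular systems, such as the Bernstein basis [10] and real Vandermonde and positive definite Hankel matrices [11]. We know of no earlier lower bound that grows with $p$ and holds for all NTP bases. A different conflict between accuracy and stability, for approximation from equispaced samples, is proved in [12].

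Inverses of band matrices decay away from the diagonal at a rate that depends on the condition number [13]. The structure of invertible infinite TP matrices is studied in [14].

We write $T[I,J]$ for the minor of $T$ with rows $I$ and columns $J$, both in increasing order. The following facts are classical; see [15, 16].

- **(F1)** Every TP matrix is a limit of strictly TP matrices.
- **(F2)** If $A$ is TP and invertible, then $\tilde A=((-1)^{i+l}(A^{-1})_{il})$ is TP. Moreover, $\det A\le A[I,I]\,A[I^c,I^c]$ for every index set $I$.
- **(F3)** A matrix is strictly TP if all its minors with consecutive rows and consecutive columns are positive.

## 3. The condition number of an NTP basis

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. For every NTP basis of $n$ functions, with span $U$ and condition number $\kappa$, there are a positive integer $p_0\le C(1+\log\kappa)$ and a polynomial $f\in\Pi_{p_0}$ such that*
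$$\|f\|=1,\qquad \operatorname{dist}(f,U)\ge(Cn)^{-p_0}. \tag{2}$$
*In particular:*

1) *If $\Pi_p\subset U$, then $\kappa\ge e^{p/C-1}$.*

2) *Let $U_n$ be spaces of dimension $n\to\infty$ with NTP bases of condition numbers $\kappa_n$. If $\operatorname{dist}(t^j,U_n)=O(n^{-p})$ for $0\le j<p$, then $\kappa_n\ge e^{p/C-1}$ for all large $n$.*

The proof constructs a functional that annihilates $U$ and is essentially supported on $O(1+\log\kappa)$ points. A polynomial of comparable degree then detects this functional. We need six lemmas.

The first says that the maximal minors of a long TP matrix cannot all be of similar size. For the combinatorics of smallest and largest minors, see [17].

**Lemma 2.** *Let $r\ge1$ and $M\ge2$ be integers. If all maximal minors of a $2r\times6Mr$ matrix lie in $[0,1]$, then one of them is at most $M^{-r^2/2}$.*

**Proof.** Put $k=2r$ and $W=Mr\ge k$. We may assume that the smallest maximal minor is positive, and write it as $e^{-\Lambda}$. Let $\tau(b,c,j)$ be the minor with columns
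$$\{b+1,\dots,b+k-j\}\cup\{c+1,\dots,c+j\}.$$
For $0\le b<2W$, $3W\le c<5W$ and $1\le j<k$, define
$$E(b,c,j)=\frac{\tau(b,c+1,j-1)\,\tau(b+1,c,j+1)}{\tau(b,c,j)\,\tau(b+1,c+1,j)},\qquad F(b,c,j)=\frac{\tau(b,c+1,j)\,\tau(b+1,c,j)}{\tau(b,c,j)\,\tau(b+1,c+1,j)}.$$
The three-term Plücker relation for the columns $b+1<b+k-j+1<c+1<c+j+1$ says that $E+F=1$.

For fixed $j$, the product of $F$ over all $(b,c)$ telescopes to
$$\frac{\tau(0,5W,j)\,\tau(2W,3W,j)}{\tau(0,3W,j)\,\tau(2W,5W,j)}\ge e^{-2\Lambda}.$$
Since $E\le-\log F$, it follows that
$$\sum_{b,c}E(b,c,j)\le2\Lambda. \tag{3}$$

The quotients $E$ telescope in two other directions. Fix $0\le b<W$ and $4W\le c<5W$, and put $\phi(s,t)=\tau(b+s,c+1-t,s+t)$. Then
$$\prod_{0\le s,t<r}E(b+s,c-t,1+s+t)=\prod_{0\le s,t<r}\frac{\phi(s,t)\phi(s+1,t+1)}{\phi(s+1,t)\phi(s,t+1)}=\frac{\phi(0,0)\phi(r,r)}{\phi(r,0)\phi(0,r)}\ge e^{-2\Lambda}.$$

Consider the $W^2r^2$ factors obtained as $b,c,s,t$ vary. Their geometric mean is at least $e^{-2\Lambda/r^2}$. By (3), their arithmetic mean is at most $2\Lambda/W^2$. With $x=2\Lambda/r^2$, this gives $M^2\le xe^x\le e^{2x}$. Hence $\Lambda\ge\frac12r^2\log M$. ∎

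Write $I<J$ if every element of $I$ is smaller than every element of $J$. The next lemma is a special case of known inequalities between products of minors [18]. We include a proof.

**Lemma 3.** *Let $T$ be TP, and let $R<R'$ and $J<J'$ be index sets of size $k$. Then*
$$T[R,J']\,T[R',J]\le T[R,J]\,T[R',J'].$$

**Proof.** By (F1), we may assume that $T$ is strictly TP. Pass from $R_0=R$ to $R_k=R'$ by replacing one element of $R$ at a time by an element of $R'$. Define $J_0,\dots,J_k$ in the same way. Apply the Desnanot–Jacobi identity to the rows $R_s\cup R_{s+1}$ and the columns $J_t\cup J_{t+1}$. It expresses
$$T[R_s,J_t]\,T[R_{s+1},J_{t+1}]-T[R_s,J_{t+1}]\,T[R_{s+1},J_t]$$
as a product of two minors of $T$, so this difference is nonnegative. Multiply the resulting inequalities over $0\le s,t<k$ and cancel common factors. ∎

We shall use repeatedly that, in a TP matrix with row sums at most $1$, the sum of all $k\times k$ minors on $k$ given rows is at most $1$. Indeed, this sum is bounded by the product of the row sums.

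**Lemma 4.** *Let $a\ge1$, $M\ge2$ and $D\ge72aM$ be integers. There is an integer $k\ge1$, depending only on $a$ and $M$, with $k-1\le32a/\log M$ and the following property.*

*Let $T$ be a TP matrix with $n$ columns and row sums at most $1$. Suppose that it has rows $j(1)<\dots<j(n)$ such that $T[j(I),I]\ge e^{-a|I|}$ for all $I\subset\{1,\dots,n\}$. Then, for every $i$ and every set $R$ of $k$ rows with $\max R\le j(i)$,*
$$\sum_{|J|=k,\ \min J>i+D}T[R,J]\le M^{-kD/(96M)}. \tag{4}$$

**Proof.** For given $k$ and any integer $D\ge0$, let $h(D)\le1$ be the maximum of the left side over $i$ and $R$. Suppose that on any $k$ rows, any $N$ columns contain a minor of order $k$ that is at most $\varepsilon$.

Let $D\ge N$, and suppose that the sum in (4) is not empty. Choose $I\subset\{i+1,\dots,i+N\}$ with $T[R,I]\le\varepsilon$. Since $R<j(I)$ and $I<J$, Lemma 3 gives
$$T[R,J]\le e^{ak}\varepsilon\,T[j(I),J].$$
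Summing over $J$ yields $h(D)\le e^{ak}\varepsilon\,h(D-N)$. Therefore
$$h(D)\le(e^{ak}\varepsilon)^{\lfloor D/N\rfloor}.$$

If $\log M\le8a$, take $r=\lceil8a/\log M\rceil$, $k=2r$ and $N=6Mr$. Then $k\le32a/\log M$. Also $r\le12a$, so $N\le D$. Lemma 2 allows $\varepsilon=M^{-r^2/2}$, and then $e^{ak}\varepsilon\le M^{-r^2/4}$. Since $\lfloor D/N\rfloor\ge D/(2N)$, we obtain (4).

If $\log M>8a$, take $k=1$ and $N=M$. The bound on the row sums allows $\varepsilon=1/M$. Then $h(D)\le M^{-7D/(16M)}$, which implies (4). ∎

The next lemma is a form of the maximal volume principle of Goreinov and Tyrtyshnikov [19].

**Lemma 5.** *Let $\varepsilon>0$. If all $k\times k$ minors of a matrix $H$ have modulus at most $\varepsilon^k$, then $H$ differs by at most $\varepsilon$ in each entry from a matrix of rank at most $k-1$.*

**Proof.** Let $v_j$ be the largest modulus of a minor of order $j$. Put $v_0=1$, and put $v_j=0$ if there is no such minor. Since $v_k\le\varepsilon^k$, some $j<k$ satisfies $v_j>0$ and $v_{j+1}\le\varepsilon v_j$.

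Let the rows $I$ and columns $J$ attain $v_j$. Each nonzero entry of $H-H_{\cdot J}(H_{IJ})^{-1}H_{I\cdot}$ is, up to sign, a minor of order $j+1$ divided by $v_j$. For $j=0$, the subtracted matrix is zero. ∎

The choice of nodes in the following lemma is the one used for splines by Demko [20].

**Lemma 6.** *For every NTP basis there are nodes $x_1<\dots<x_n$ whose collocation matrix $A$ is invertible and satisfies $\|A^{-1}\|_\infty\le2\kappa$.*

**Proof.** By compactness of the unit sphere of $\mathbb R^n$, some collocation matrix $B$ satisfies $\|c\|_\infty\le\frac32\kappa\|Bc\|_\infty$ for all $c$. Let $B'$ be a strictly TP matrix so close to $B$ that the same holds with $2\kappa$.

The first $n-1$ columns of $B'$ satisfy Haar's condition. The error of their best uniform approximation to the last column therefore equioscillates on $n$ rows. Let $A'$ be the submatrix on these rows. After scaling, we have a vector $c$ with $\|B'c\|_\infty=1$ and $A'c=(1,-1,1,\dots)^T$. By the sign pattern in (F2),
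$$\|(A')^{-1}\|_\infty=\|c\|_\infty\le2\kappa.$$
Now let $B'\to B$ along a sequence for which the selected rows are the same. ∎

Fix these nodes and put $a=\lceil\log(2\kappa)\rceil\ge1$. The Lagrange functions $L_l=\sum_i(A^{-1})_{il}B_i$ satisfy
$$u=\sum_lu(x_l)L_l\quad(u\in U),\qquad\sum_l|L_l(t)|\le e^a. \tag{5}$$

**Lemma 7.** *Let $M\ge2$ and $D\ge72aM$ be integers, and let $Y\subset[0,x_i]$ be finite. The matrix $H=(L_l(y))_{y\in Y,\ l>i+2D}$ differs by at most*
$$2e^aM^{-D/(96M)}$$
*in each entry from a matrix of rank at most $64a/\log M$. The same holds for $Y\subset[x_i,1]$ and $l<i-2D$.*

**Proof.** Jacobi's identity and (F2) give
$$A[I,I]\,\tilde A[I,I]=\frac{A[I,I]\,A[I^c,I^c]}{\det A}\ge1.$$
The row sums give $A[I,I]\le1$ and $\tilde A[I,I]\le e^{a|I|}$. Hence $\tilde A[I,I]\ge1$ and $A[I,I]\ge e^{-a|I|}$. Lemma 4 thus applies, with the same $k$, both to $e^{-a}\tilde A$ and to the collocation matrix $T$ at $Y\cup\{x_1,\dots,x_n\}$.

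Split the sum $L_l(y)=\sum_sB_s(y)(A^{-1})_{sl}$ into the terms with $s\le i+D$ and those with $s>i+D$. This gives $H=H_1+H_2$. By the Cauchy–Binet formula, a minor of order $k$ of either part has modulus at most
$$\sum_IT[R,I]\,\tilde A[I,J],$$
where $I$ runs over the $k$-subsets of the corresponding range of $s$.

For $H_1$, bound each $\tilde A[I,J]$ by Lemma 4 and use $\sum_IT[R,I]\le1$. For $H_2$, bound $\sum_IT[R,I]$ by Lemma 4 and use $\tilde A[I,J]\le e^{ak}$. In both cases the result is $(e^aM^{-D/(96M)})^k$.

Lemma 5, applied to $H_1$ and $H_2$, proves the first assertion. The second follows by reversing the order of the parameters and of the basis functions. ∎

**Proof of Theorem 1.**

*Step 1. Absolute constants.* Put $c_0=1/1200$. We claim that there are a polynomial $G$ with $G(0)=1$ and an integer $\nu\ge1$ such that
$$(36u)^6\,|G(v)|\,\max(e^{-c_0u},u^{-\nu})\le u^{-2}\qquad\text{for }u\ge2,\quad\tfrac13\le|v|\le2u. \tag{6}$$

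Polynomials multiplied by $e^{-c_0|v|/4}$ are dense in $C_0(\mathbb R)$. This classical fact follows by duality: an annihilating measure, multiplied by the weight, has a Fourier transform that is analytic in a strip and vanishes to infinite order at $0$.

Approximate a continuous function that equals $1$ at $0$ and vanishes for $|v|\ge\frac13$, and normalize the value at $0$. For every $\varepsilon>0$, this gives a polynomial $G$ with $G(0)=1$ and
$$|G(v)|\le\varepsilon e^{c_0|v|/4}\qquad(|v|\ge\tfrac13).$$
Taking $\varepsilon=\min_{u\ge2}e^{c_0u/2}/(36^6u^8)$ gives (6) for the first term of the maximum. With $G$ fixed, a large $\nu$ gives it for the second.

Let $g=\deg G$, and let $C_G\ge1$ be the sum of the moduli of the coefficients of $G$. Fix an integer $S\ge1$ with $2^S\ge192\nu(S+2)$. None of these constants depends on the basis. Put
$$w=186(S+2)a,\qquad p_0=(6+g)w. \tag{7}$$

*Step 2. The longest window of nodes.* Extend the nodes by $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n$. Choose $i_0$ to maximize $\ell=x_{i_0+w}-x_{i_0}$. Then
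$$\frac1{n+1}\le\ell\le1,\qquad|x_l-x_{l'}|\le\Big\lceil\frac{|l-l'|}{w}\Big\rceil\ell. \tag{8}$$

For $1\le l\le n$, let $u_l$ be the distance from $l$ to the interval $[i_0,i_0+w]$, divided by $w$. Call $x_l$ *near* if $u_l\le2$ and *far* otherwise. There are at most $5w+1$ near nodes.

In the middle third of $[x_{i_0},x_{i_0+w}]$, choose a set $Y$ of $w$ points that maximizes
$$\prod_{\substack{y,y'\in Y\\ y<y'}}|y-y'|\ \prod_{y\in Y}\ \prod_{x_l\text{ near}}|y-x_l|.$$
For $y\in Y$, let $f_y$ be the monic polynomial whose zeros are the near nodes and the other points of $Y$. Its degree $d_0$ is at most $6w$. By the choice of $Y$, the point $y$ maximizes $|f_y|$ on the middle third. Chebyshev's bound for monic polynomials gives
$$|f_y(y)|\ge(\ell/12)^{d_0}.$$

By (8), a far node $x_l$ lies within $(u_l+4)\ell\le3u_l\ell$ of each zero of $f_y$. It lies within $(u_l+2)\ell$ of $y$, and outside the interior of the window. Thus
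$$\Big|\frac{f_y(x_l)}{f_y(y)}\Big|\le(36u_l)^{6w},\qquad\frac13\le\frac{|x_l-y|}{\ell}\le2u_l\qquad(x_l\text{ far}). \tag{9}$$

*Step 3. A concentrated functional that annihilates $U$.* Define scales by
$$M_s=2,\quad D_s=2^sw\quad(0\le s<S),\qquad\qquad M_s=2^{2^{s-S}},\quad D_s=2^{S-1}M_sw\quad(s\ge S).$$
Since $w\ge144a$, we have $D_s\ge72aM_s$ for all $s$.

On each side of the window, divide the far nodes into the blocks $2D_s<wu_l\le2D_{s+1}$. Apply Lemma 7 with $(M_s,D_s)$ to the columns $(L_l(y))_{y\in Y}$ of block $s$. The sum of the ranks of all the approximating matrices is at most
$$2\sum_{s\ge0}\frac{64a}{\log M_s}=\frac{128(S+2)a}{\log2}<w.$$
Hence some $\lambda\in\mathbb R^Y$ with $\|\lambda\|_1=1$ is orthogonal to all their columns.

Put $\eta_l=\sum_{y\in Y}\lambda_yL_l(y)$. In block $s$,
$$|\eta_l|\le2e^aM_s^{-D_s/(96M_s)}.$$
If $s<S$, then $wu_l\le4D_s$, so the last factor is at most $2^{-wu_l/768}\le e^{-c_0wu_l}$. If $s\ge S$, then $u_l\le2^SM_s^2\le M_s^{S+2}$, so the last factor is $M_s^{-2^Sw/192}\le u_l^{-\nu w}$. Therefore
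$$|\eta_l|\le2e^a\max(e^{-c_0u_l},u_l^{-\nu})^w\qquad(x_l\text{ far}). \tag{10}$$
By (5), the functional
$$\eta(f)=\sum_{y\in Y}\lambda_yf(y)-\sum_{l=1}^n\eta_lf(x_l)$$
vanishes on $U$ and has norm at most $2e^a$.

*Step 4. A polynomial that it does not annihilate.* Choose $y\in Y$ with $|\lambda_y|\ge1/w$, and set
$$f(t)=\frac{f_y(t)}{f_y(y)}\,G\Big(\frac{t-y}{\ell}\Big)^{w}\in\Pi_{p_0}.$$
This polynomial equals $1$ at $y$. It vanishes at the other points of $Y$ and at the near nodes. By (6), (9) and (10),
$$\sum_{x_l\text{ far}}|\eta_lf(x_l)|\le4e^a\sum_{j>2w}(j/w)^{-2w}\le8e^a4^{-w}\le\frac1{2w}.$$
So $|\eta(f)|\ge1/(2w)$, and
$$\operatorname{dist}(f,U)\ge\frac1{4we^a}\ge22^{-p_0}.$$
On the other hand, (8) gives
$$\|f\|\le(12/\ell)^{6w}(C_G\ell^{-g})^w\le(24C_Gn)^{p_0}.$$
Normalizing $f$ proves (2) for a sufficiently large absolute constant $C$. The bound on $p_0$ follows from (7) and $a\le2(1+\log\kappa)$.

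If $\Pi_p\subset U$, then (2) forces $p<p_0$, which proves 1). If $\kappa_n<e^{p/C-1}$, then $p_0\le p-1$. Some polynomial of norm $1$ in $\Pi_{p-1}$ then has distance at least $(Cn)^{-(p-1)}$ from $U_n$. Under the assumption of 2), this can happen for only finitely many $n$. ∎

**Remark 1.** By Theorem 1 and [8], for each $n>p$ the infimum of $\log\kappa$ over NTP bases of $n$ functions with $\Pi_p\subset U$ lies between $p/C-1$ and $p\log2+\log(2p+2)$. Exponential growth is thus the exact order. The constant $C$ given by the proof is very large, so the theorem is not informative for small degrees.

## 4. The convergence rates of the LSPIA and MLSPIA methods

Let $B$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. The rate $\rho$ of the method (1) is the spectral radius of its error recursion. It is the largest modulus of a zero of the polynomials
$$\chi_i(z)=z^q-\sum_{j=0}^{q-1}(\alpha_j-\beta_j\sigma_i^2)z^{q-1-j},\qquad i=1,\dots,n.$$

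**Theorem 8.** *Let $B$ be a collocation matrix of full column rank, at arbitrary parameters, of an NTP basis with $\Pi_p\subset U$. Let $C$ be the constant of Theorem 1. Then:*

1) $\sigma_1/\sigma_n\ge\frac13e^{p/(6C)}$.

2) *Every method (1) satisfies $\rho\ge1-18e^{-p/(3Cq)}$. In particular, this holds with $q=2$ for the MLSPIA method with any weights $\omega,\gamma,\upsilon$.*

To pass from the uniform norm to the spectral norm without a factor depending on $m$ or $n$, we use total positivity once more.

**Lemma 9.** *Every collocation matrix of full column rank of an NTP basis satisfies $\kappa\le81(\sigma_1/\sigma_n)^6$.*

**Proof.** Let $Z=(z_{il})$ be a symmetric TP matrix with spectrum in $[1/K,1]$. We first show that $\|Z\|_\infty\le9K$. Its diagonal entries are at least $1/K$, and its rows have Euclidean norm at most $1$.

Let $s=\max_i\sum_{l\ge i}z_{il}$ be attained in row $i$, and put $D=\lceil4K^2\rceil\le5K^2$. If $i+D>n$, then $s\le\sqrt D$. Otherwise some $j\in\{i+1,\dots,i+D\}$ has $z_{ij}\le D^{-1/2}$. For $l\ge j$, total positivity gives
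$$z_{il}\le\frac{z_{ij}z_{jl}}{z_{jj}}\le\frac12z_{jl}.$$
Hence $s\le\sqrt D+s/2$. In both cases $s\le2\sqrt5\,K$. The sums over $l\le i$ satisfy the same bound, so $\|Z\|_\infty\le9K$.

The matrix $\Gamma=B^TB$ is TP. Apply the bound just proved, with $K=(\sigma_1/\sigma_n)^2$, to $\Gamma/\sigma_1^2$ and to the matrix $\sigma_n^2\tilde\Gamma$ of (F2). This gives
$$\|\Gamma\|_\infty\|\Gamma^{-1}\|_\infty\le81K^3.$$
Since the rows of $B$ sum to $1$, we have $\|B^T\|_\infty=\|\Gamma\|_\infty$. The identity $c=\Gamma^{-1}B^T(Bc)$ now yields
$$\|c\|_\infty\le81K^3\|Bc\|_\infty\le81K^3\Big\|\sum_ic_iB_i\Big\|.\qquad∎$$

**Proof of Theorem 8.** Part 1) follows from Theorem 1 and Lemma 9, since $81e<3^6$.

For 2), we may assume $\rho<1$. Factoring $\chi_i$ shows that the modulus of $\chi_i(1)=\sigma_i^2\sum_j\beta_j$ lies between $(1-\rho)^q$ and $(1+\rho)^q$. Comparing $i=1$ with $i=n$ gives
$$\frac{1+\rho}{1-\rho}\ge\Big(\frac{\sigma_1}{\sigma_n}\Big)^{2/q}. \tag{11}$$
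Thus $1-\rho\le2(\sigma_n/\sigma_1)^{2/q}$, and 1) completes the proof. ∎

**Remark 2.** For $q=2$, inequality (11) is the classical optimality bound for two-step iterations. It shows that the weights proposed in [2] are optimal. Theorem 8 makes no claim about rank deficient collocation matrices, matrix preconditioners or weights that change from step to step.

## 5. The lower bound for surfaces

For data on a rectangular grid, the collocation matrix of a tensor product basis is the Kronecker product $B^{(1)}\otimes B^{(2)}$ of two univariate collocation matrices.

**Theorem 10.** *Suppose that the two univariate bases are NTP, that their spans contain $\Pi_{p_1}$ and $\Pi_{p_2}$, and that $B^{(1)}$ and $B^{(2)}$ have full column rank. Then every method (1) with $B=B^{(1)}\otimes B^{(2)}$ satisfies*
$$\rho\ge1-162\,e^{-(p_1+p_2)/(3Cq)}.$$

**Proof.** The singular values of $B$ are the products of those of its factors. By Theorem 8, its spectral condition number is at least $\frac19e^{(p_1+p_2)/(6C)}$. Apply (11), whose proof holds for every matrix of full column rank. ∎

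## 6. Two families of examples

### 6.1. Uniform bases

Let $\varphi$ be continuous and compactly supported on $\mathbb R$. We call it a *uniform NTP generator of precision $p$* if the following hold:

- All matrices $(\varphi(t_j-i))_{j,i}$ with increasing parameters $t_j$ and increasing integers $i$ are TP.
- $\sum_{i\in\mathbb Z}\varphi(t-i)=1$.
- $\sum_{i\in\mathbb Z}f(i)\varphi(t-i)$ is a polynomial for every $f\in\Pi_p$.

The last requirement is the usual Strang–Fix condition. Closed curves with $n$ control points use the periodized translates
$$B_i(t)=\sum_{k\in\mathbb Z}\varphi(t-i-kn),\qquad0\le i<n.$$

**Theorem 11.** *Let $p\ge1$ and $d\ge2$ be integers, and let $n$ be even. Let $B$ be the collocation matrix of the periodized translates at $t_j=j/d$, $0\le j<dn$. For every uniform NTP generator of precision $p$,*
$$\frac{\sigma_n^2}{\sigma_1^2}\le\sum_{l=0}^{d-1}\Big(d\sin\frac{(2l+1)\pi}{2d}\Big)^{-2p-2}. \tag{12}$$
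*As $d\to\infty$, the right side tends to*
$$\Theta_p=2\Big(\frac2\pi\Big)^{2p+2}\sum_{l\ge0}(2l+1)^{-2p-2}.$$
*For the cardinal B-spline of degree $p$, the left side also tends to $\Theta_p$.*

The proof factors the samples of $\varphi$ into a discrete B-spline and a nonnegative sequence. Factorizations of this kind are familiar for totally positive refinable functions [21].

**Proof.** We first recall that differencing preserves total positivity. Let $T$ be a finite TP matrix with row sums $1$, and put
$$T'_{ji}=\sum_{l\ge i}(T_{jl}-T_{j-1,l}),\qquad i,j\ge2.$$
Then $T'$ is TP. To see this, assume by (F1) and row normalization that $T$ is strictly TP. Take a minor of $T'$ with rows $j+1,\dots,j+k$ and columns $i_1<\dots<i_k$. Cut the columns of $T$ into $k+1$ consecutive groups, starting new groups at $i_1,\dots,i_k$, and sum each group. By row and column subtractions, the minor equals the determinant of these sums on the rows $j,\dots,j+k$. This determinant is positive, and (F3) applies.

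Now let
$$a_j=\varphi(j/d),\qquad a(z)=\sum_ja_jz^j,\qquad e(z)=\frac{1+z+\dots+z^{d-1}}d.$$
For $r\le p$, the function $\sum_i(t-i)^r\varphi(t-i)$ is a periodic polynomial, hence constant. It follows that $\sum_jj^ra_j\zeta^j=0$ whenever $\zeta^d=1$ and $\zeta\ne1$. So $e^{p+1}$ divides the Laurent polynomial $a$. Also $a(1)=d$.

For $0\le r\le p+1$, put $a^{[r]}=a/e^r$ and $T^{[r]}=(a^{[r]}_{j-di})_{j,i\in\mathbb Z}$. If $r\le p$, then $e$ divides $a^{[r]}$, so the rows of $T^{[r]}$ sum to $1$. The identity $1/e(z)=d(1-z)/(1-z^d)$ gives $T^{[r+1]}=d\,(T^{[r]})'$. Apply the first paragraph to finitely many consecutive rows and to a range of columns containing their supports. By induction, every $T^{[r]}$ is TP.

In particular, $b=a^{[p+1]}/d$ has nonnegative coefficients with sum $1$. Hence
$$|a(z)|\le d\,|e(z)|^{p+1}\qquad(|z|=1).$$

The constant vector gives $\sigma_1^2\ge d$. For $c_i=(-1)^i$, Parseval's identity gives
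$$\sigma_n^2\le\frac{\|Bc\|_2^2}{\|c\|_2^2}=\frac1d\sum_{z^d=-1}|a(z)|^2\le d\sum_{z^d=-1}|e(z)|^{2p+2}.$$
This proves (12). The limit of the right side follows by symmetry and dominated convergence.

For the cardinal B-spline, the eigenvalues of $B^TB/d$ tend to
$$\sum_{l\in\mathbb Z}\Big|\frac{\sin(\theta/2)}{\theta/2+\pi l}\Big|^{2p+2},\qquad\theta\in\frac{2\pi}n\mathbb Z.$$
This function has its maximum $1$ at $\theta=0$ and its minimum $\Theta_p$ at $\theta=\pi$ [22]. ∎

The smallest limiting spectral condition number in this class is therefore $\Theta_p^{-1/2}\sim(\pi/2)^{p+1}/\sqrt2$. For $p=3$ we have $\Theta_3=17/315$. By (11), in the setting of Theorem 11, no uniform NTP generator of cubic precision has a limiting MLSPIA rate below
$$\frac{1-\sqrt{17/315}}{1+\sqrt{17/315}}\approx0.623.$$

### 6.2. Nonnegative bases that are not totally positive

The last result shows that the convex hull property alone does not force ill conditioning.

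**Theorem 12.** *Fix $p$. For all large $n$ there is a basis of $n$ continuous nonnegative functions on $[0,1]$, with sum $1$, such that $\Pi_p\subset U$ and $\kappa=1+O(n^{-2})$. For every integer $d\ge1$, its collocation matrix at the points $j/(d(n-1))$, $0\le j\le d(n-1)$, satisfies $\sigma_1/\sigma_n\le3$.*

**Proof.** Let $H_i$ be the hat functions at $x_i=(i-1)/(n-1)$, and let $\mathcal I$ denote piecewise linear interpolation at these nodes. With $v(t)=(1,t,\dots,t^p)^T$, put
$$\Gamma_n=\frac1n\sum_iv(x_i)v(x_i)^T,\qquad f_i(t)=\frac1nv(t)^T\Gamma_n^{-1}v(x_i).$$
Then $\sum_if(x_i)f_i=f$ for $f\in\Pi_p$. Since $\Gamma_n$ tends to the Hilbert matrix, $\max_i\|f_i''\|=O(1/n)$. Hence $\delta=\max_i\|f_i-\mathcal If_i\|=O(n^{-3})$.

Define
$$B_i=\frac{H_i+f_i-\mathcal If_i+\delta}{1+n\delta}\ge0.$$
For $f\in\Pi_p$ we have
$$(1+n\delta)\sum_if(x_i)B_i=f+\delta\sum_if(x_i).$$
So the $B_i$ sum to $1$, and their span contains $\Pi_p$. Evaluation at the nodes shows that they are independent for large $n$, with $\kappa\le(1+n\delta)/(1-n\delta)$.

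The singular values of the collocation matrix of the $H_i$ lie in $[\sqrt{d/6},\sqrt d]$. The upper bound follows from its row and column sums. The lower bound holds because the trapezoidal rule overestimates the integral of the square of a linear function. This matrix differs from $(1+n\delta)B$ by at most $2\delta$ in each entry, and so by at most $2n\delta\sqrt d$ in the spectral norm. Since $n\delta\to0$ and $\sqrt6<3$, the claim follows. ∎

For these bases and data, the MLSPIA iteration with the weights of [2] has rate at most $1/2$, however large $p$ is.

## 7. Conclusions

Total positivity, high approximation order and good conditioning cannot be combined. Every NTP basis that reproduces the polynomials of degree $p$ has a condition number exponential in $p$. For collocation matrices of full column rank, neither the choice of parameters nor the choice of constant weights prevents the MLSPIA method from slowing down exponentially. Nonnegative bases without total positivity escape this bound.

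For uniform bases the optimal base of the exponential is $\pi/2$. We have not determined the optimal base for general NTP bases.
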